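# How Many Clusters Does an Average State Observer Need? An $\mathcal H_\infty$ Trichotomy for Sparse Dissipative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average state observer estimates the cluster means of a network system, and its error is driven by the deviations of the nodes from these means. This paper asks how many clusters are needed to bring the size-weighted $\mathcal H_\infty$ gain from deviations to error down to a level $\gamma$, however large the network is. We consider networks with bounded degrees, bounded weights and a uniform dissipation margin, and we allow disconnected clusters. For minor-closed classes of topologies containing all paths, exactly three regimes occur in the worst case over the weights. The required number is exponential in a power of $1/\gamma$ if the class omits a tree. It is $\exp\exp\exp\Theta(\gamma^{-2})$ if the class contains all trees but omits a planar graph. Otherwise, for small $\gamma$, no number independent of the network size suffices. The lower bounds hold for every observer design matrix and every placement of sensors on a vanishing fraction of the nodes. For grids assembled from a finite catalogue of components, the existence of a size-independent design is undecidable.

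## 1 Introduction

Aggregated monitoring replaces the state of a large network by the averages of a few clusters. The order of the observer is then the number of clusters. The approach is scalable only if this number can stay fixed as the network grows, without loss of accuracy.

Niazi, Cheng, Canudas-de-Wit and Scherpen [1] fix the number of clusters and optimize the clustering together with the observer. They treat the deviations from the cluster averages as an unknown input, select the clusters with an $\mathcal H_2$ cost, and compare $\mathcal H_2$ and $\mathcal H_\infty$ observers on the resulting clustering. We ask how large the number of clusters must be before *some* clustering and *some* observer attenuate this input to a prescribed level in the $\mathcal H_\infty$ sense.

### 1.1 Literature review

Sadamoto, Ishizaki and Imura [2] design average state observers through clustering-based model reduction [3], without an upper bound on the number of clusters. Conditions for exact asymptotic estimation under a given clustering are derived in [4]. They require either dense sensing or a regularity akin to an equitable partition. In model reduction, $\mathcal H_2$ and $\mathcal H_\infty$ error bounds for given partitions appear in [5], and $\mathcal H_\infty$ certificates and coarsening heuristics for dissipative networks in [6]. To our knowledge, neither a size-independent upper bound on the number of clusters nor a matching lower bound has been obtained for the gain considered here.

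Two other lines of work are relevant. First, graphs that can be cut into small pieces, such as planar graphs of bounded degree, are determined up to a small fraction of their edges by the statistics of the pieces [7]. This controls an average error, whereas the $\mathcal H_\infty$ norm detects a single bad cluster. Second, finite-dimensional approximation in operator norm is related to finite models of dynamical systems by Pimsner [8] and by Kerr and Nowak [9], and periodic approximations on trees were constructed by Bowen [10]. Our arguments are in the same spirit, but they concern partitions of a finite network, include an arbitrary output injection, and are quantitative.

### 1.2 Our contribution

For sparse networks with bounded weights and uniform dissipation, we classify the worst-case number of clusters over all minor-closed classes of topologies that contain the paths. In particular:

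| Topology | Clusters needed for a small gain $\gamma$ |
|---|---|
| Paths | $\exp\Theta(\gamma^{-2}\ln(1/\gamma))$ |
| Trees | $\exp\exp\exp\Theta(\gamma^{-2})$ |
| Square grids | unbounded as the network grows |

No such class has a doubly exponential requirement, and none has a finite requirement above the triply exponential one.

The upper bounds come from folding the network onto a finite model so that the defects are spread evenly over all clusters. The construction borrows Parikh's pumping argument [11], the subset-sum argument of Eisenbrand and Shmonin [12], and Baker's shifted cuts [13]. For the lower bounds, we show on suitable networks that a small gain forces the large clusters to form such a finite model. A counter written into a tree makes every model huge, and an aperiodic tiling written into a grid excludes all models.

### 1.3 Organization of the paper

Section 2 formulates the problem and Section 3 states the main result. Section 4 constructs the clusterings, Section 5 establishes the lower bounds, and Section 6 concludes. Two technical lemmas are proved in the appendices.

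## 2 Problem Formulation

### 2.1 Clustered network system

We use the model of [1]. A network of $N=m+n$ nodes has $m\ge1$ measured nodes $\mathcal V_1$ and $n\ge 1$ unmeasured nodes $\mathcal V_2$, with

$$
\begin{bmatrix}\dot{\mathbf x}_1\\ \dot{\mathbf x}_2\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\mathbf x_1\\ \mathbf x_2\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}\mathbf u,\qquad \mathbf y=\mathbf x_1 .
$$

The state matrix $A=[a_{ij}]$ is Metzler. The *topology* is the undirected graph in which $i\neq j$ are adjacent when $a_{ij}\ne0$ or $a_{ji}\neq0$. Its subgraph induced by $\mathcal V_2$ is denoted by $\mathcal G_\nu$. Constants $\Delta\ge4$ and $\Lambda\ge17$ are fixed throughout.

**Assumption 1.** *The topology has maximum degree at most $\Delta$, all entries satisfy $|a_{ij}|\le\Lambda$, and $A+A^\top\preceq-2I$.*

The last condition holds when the diagonal dominance used in [1, Assumption 2] has a uniform margin at every node, after rescaling time.

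The unmeasured nodes are partitioned into nonempty clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$. As in [1], clusters need not be connected. Let $Q\in\{0,1\}^{n\times k}$ be the characteristic matrix, $Q^+=(Q^\top Q)^{-1}Q^\top$, and $P=QQ^+$. The average state is $\mathbf z_{\mathtt a}=Q^+\mathbf x_2$ and the deviation vector is $\boldsymbol\sigma=(I-P)\mathbf x_2$.

### 2.2 Average state observer

For a design matrix $L\in\mathbb R^{k\times m}$, let

$$R_L=Q^+A_{22}-LA_{12},\qquad M_L=R_LQ .$$

The observer of [1] can be written as

$$
\dot{\boldsymbol\xi}=M_L\hat{\mathbf z}_{\mathtt a}+(Q^+A_{21}-LA_{11})\mathbf y+(Q^+B_2-LB_1)\mathbf u,\qquad
\hat{\mathbf z}_{\mathtt a}=\boldsymbol\xi+L\mathbf y .
$$

Its error $\boldsymbol\zeta=\mathbf z_{\mathtt a}-\hat{\mathbf z}_{\mathtt a}$ obeys

$$\dot{\boldsymbol\zeta}=M_L\boldsymbol\zeta+R_L\boldsymbol\sigma. \tag{1}$$

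### 2.3 Problem statement

Define the gain

$$\Gamma(L,Q)=\big\|Q(sI-M_L)^{-1}R_L(I-P)\big\|_\infty, \tag{2}$$

with $\Gamma=\infty$ if $M_L$ is not Hurwitz. The leading factor $Q$ counts the error of a cluster once for each of its nodes, so that input and output are measured in the same norm. For clusters of equal size, $\Gamma$ is $\sqrt{n/k}$ times the norm minimized by the $\mathcal H_\infty$ design in [1]. If $\boldsymbol\zeta(0)=0$, orthogonality gives

$$\|\mathbf x_2-Q\hat{\mathbf z}_{\mathtt a}\|_{\mathcal L_2}^2\le(1+\Gamma^2)\,\|\mathbf x_2-Q\mathbf z_{\mathtt a}\|_{\mathcal L_2}^2 .$$

Thus $\Gamma^2$ bounds the relative cost of estimating the averages instead of knowing them.

The criterion is a worst case over $\boldsymbol\sigma$. Every smooth $\boldsymbol\sigma$ with $Q^+\boldsymbol\sigma=0$ can be produced by an unknown disturbance with zero mean on each cluster, and such a disturbance leaves (1) unchanged.

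Let $\kappa(A,\mathcal V_1,\gamma)$ be the least $k$ for which some $Q$ and $L$ achieve $\Gamma(L,Q)\le\gamma$. Singleton clusters show that it is at most $n$. For a class $\mathfrak G$ of graphs, the problem is to determine

$$\kappa_{\mathfrak G}(\gamma)=\sup\kappa(A,\mathcal V_1,\gamma),$$

where the supremum is over all networks satisfying Assumption 1 with topology in $\mathfrak G$, and all measured sets.

## 3 Main Result

A class is *minor-closed* if it is closed under deleting nodes, deleting edges and contracting edges. Examples are forests, series-parallel graphs and planar graphs.

**Theorem 1.** *Let $\mathfrak G$ be a minor-closed class containing all paths. There are $c_1,c_2,\gamma_0>0$, depending only on $\mathfrak G,\Delta,\Lambda$, such that the following hold for $0<\gamma\le\gamma_0$.*

*(i) If $\mathfrak G$ omits some tree, then*
$$c_1\gamma^{-2}\ln(1/\gamma)\le\ln\kappa_{\mathfrak G}(\gamma)\le\gamma^{-c_2}.$$
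*For the class of disjoint unions of paths, the upper bound improves to $c_2\gamma^{-2}\ln(1/\gamma)$.*

*(ii) If $\mathfrak G$ contains all trees and omits some planar graph, then*
$$c_1\gamma^{-2}\le\ln\ln\ln\kappa_{\mathfrak G}(\gamma)\le c_2\gamma^{-2}.$$

*(iii) If $\mathfrak G$ contains all planar graphs, then $\kappa_{\mathfrak G}(\gamma)=\infty$.*

*In each case and for each such $\gamma$, there is a sequence of connected networks with symmetric $A$ and $N\to\infty$ along which $\liminf\kappa(A,\mathcal V_1,\gamma)$ satisfies the lower bound, for every choice of $m=o(N)$ measured nodes.*

By theorems of Robertson and Seymour [14, 15], a minor-closed class has bounded pathwidth if it omits a tree, and bounded treewidth if it omits a planar graph. The upper bounds therefore follow from Theorem 4. The lower bounds follow from Theorems 6, 7 and 8, because condition (4) below holds for large $N$ whenever $k$ is bounded and $|J_0|=o(N)$.

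The restriction $m=o(N)$ cannot be replaced by any fixed positive sensor density on grids. Measuring every $j$-th row and column leaves components with at most $j^2$ nodes, and Theorem 4 then bounds $k$ independently of $N$.

## 4 Clustering Design for Tree-Like Networks

All designs in this section use $L=0$. Optimizing $L$ afterwards can only reduce the gain.

### 4.1 A sufficient condition for a small gain

**Lemma 2.** *Let Assumption 1 hold. Let $\hat A$ have entries bounded by $\Lambda$, vanish wherever $A_{22}$ does, and differ from $A_{22}$ by at most $\delta$ in each entry. Let $\mathcal B\subseteq\mathcal V_2$, and let $\mathcal B^+$ consist of $\mathcal B$ and its neighbors in $\mathcal G_\nu$. Suppose that $\theta\le1/2$ and that, for every $\alpha$,*

*(a) the columns of $Q^\top\hat A$ indexed by $\mathcal C_\alpha\setminus\mathcal B$ are all equal;*

*(b) $|\mathcal B^+\cap\mathcal C_\alpha|\le\theta n_\alpha$.*

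*Then $\Gamma(0,Q)\le(\Delta+1)(\delta+\Lambda\sqrt{6\theta})$.*

*Proof.* Put $U=Q(Q^\top Q)^{-1/2}$. For $L=0$, the transfer matrix in (2) equals $U(sI-U^\top A_{22}U)^{-1}U^\top A_{22}(I-P)$. The symmetric part of $U^\top A_{22}U$ is at most $-I$. This matrix is therefore Hurwitz, and its resolvent has norm at most one on the imaginary axis. Hence

$$\Gamma(0,Q)\le\|PA_{22}(I-P)\|\le(\Delta+1)\delta+\|(I-P)\hat A^\top P\|.$$

Let $f\in\operatorname{im}Q$ and $g=\hat A^\top f$. By (a), $g$ has a single value $\bar g_\alpha$ on $\mathcal C_\alpha\setminus\mathcal B$, so

$$\|(I-P)g\|^2\le2\sum_{j\in\mathcal B}g_j^2+2\theta\sum_\alpha n_\alpha\bar g_\alpha^2 .$$

The first sum depends only on the restriction of $f$ to $\mathcal B^+$. By (b), it is at most $\theta\|\hat A\|^2\|f\|^2$. The second sum is at most $2\|g\|^2$, because $n_\alpha\le2|\mathcal C_\alpha\setminus\mathcal B|$. The total is at most $6\theta\|\hat A\|^2\|f\|^2$, and $\|\hat A\|\le(\Delta+1)\Lambda$. ∎

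One could try to cut the network into small pieces and to cluster corresponding nodes of identical pieces. This violates (b), since the clusters along the cuts consist entirely of exceptional nodes. The next construction lets the cuts fall at different places for different members of a cluster.

### 4.2 Folding a labeled forest

Fix integers $K\ge4$ and $d\ge2$. A *parent system* is a finite set of labeled nodes, each with at most one parent, such that:

- siblings have distinct labels;
- the label of a node shows whether it has a parent;
- each label contains a *phase* in $\mathbb Z_K$, which increases by one from parent to child.

Cycles are allowed. The *type* of a node $v$ is the set of label sequences of all $v_0,\dots,v_j$ with $j\le K$, $v_0=v$, and $v_{i+1}$ a child of $v_i$.

A label-preserving map $\varphi$ between parent systems is *regular at $v$* if it sends the parent of $v$, if any, to the parent of $\varphi(v)$, and sends the children of $v$ bijectively to those of $\varphi(v)$.

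Given a forest $F$, let $\rho(h)$ be an upper bound on the number of nodes of every rooted tree that is a minor of $F$ and has height at most $h$ and maximum degree at most $d$.

**Lemma 3.** *Let the parent system $F$ be a forest of maximum degree at most $d$ with at most $\tau$ types. Suppose $|F|\ge C_d(K\tau\rho(\tau))^8$, where $C_d$ is a sufficiently large constant depending on $d$. Then there are a parent system $H$ with at most $4\tau^2\rho(\tau)^2$ nodes, a label-preserving map $\varphi:F\to H$, and a union $H_0$ of components of $H$ such that:*

*(a) at most $2|F|/K$ nodes are mapped outside $H_0$;*

*(b) for every $\alpha\in H_0$, the set $\varphi^{-1}(\alpha)$ has at least $K$ nodes, and for all but a fraction $13/K$ of them, $\varphi$ is regular at the node and at all its neighbors.*

*Proof.* See Appendix A. ∎

### 4.3 Bounds on the number of clusters

A *tree-partition of width $b$* divides the nodes of a graph into bags of size at most $b$, indexed by a forest $F$, so that every edge lies within a bag or joins adjacent bags. We use two results on graphs of maximum degree at most $\Delta$.

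- Treewidth at most $p$, with $p\ge3$, gives a tree-partition of width at most $24p\Delta$ [16].
- Pathwidth at most $p$ gives a tree-partition of width at most $4\Delta(p+1)^2$ in which $F$ has pathwidth at most $2p+1$ [17, Theorem 3].

**Theorem 4.** *Let Assumption 1 hold and $0<\gamma\le1/2$. There is a clustering with $\Gamma(0,Q)\le\gamma$ whose number of clusters satisfies, with $C=C(p,\Delta,\Lambda)$,*

*(i) $\ln k\le C\gamma^{-2}\ln(1/\gamma)$ if $\mathcal G_\nu$ is a disjoint union of paths;*

*(ii) $\ln k\le\gamma^{-C}$ if $\mathcal G_\nu$ has pathwidth at most $p$;*

*(iii) $k\le\exp\exp\exp(C\gamma^{-2})$ if $\mathcal G_\nu$ has treewidth at most $p$.*

*Proof.* Take the corresponding tree-partition of $\mathcal G_\nu$, with $F=\mathcal G_\nu$ and $b=1$ in case (i). Delete empty bags and all edges of $F$ that carry no edge of $\mathcal G_\nu$. Then $F$ has maximum degree at most $d=b\Delta$. Root each component of $F$ and number the nodes within each bag.

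Put $\delta=\gamma/(2\Delta+2)$, and obtain $\hat A$ by rounding the entries of $A_{22}$ toward zero to multiples of $\delta$. Choose $K=O(\gamma^{-2})$ so that $\theta=(13+5b)/K$ satisfies $(\Delta+1)\Lambda\sqrt{6\theta}\le\gamma/2$.

Label each bag by its diagonal block of $\hat A$, the two blocks joining it to its parent, its depth modulo $K$, and an index in $\{0,\dots,d\}$ that distinguishes siblings and is zero exactly at roots. This makes $F$ a parent system with $\ell\le\gamma^{-O(1)}$ labels. A type is a labeled rooted tree with at most $\rho(K)$ nodes. It is determined by listing labels and numbers of children in preorder, so we may take

$$\tau=\big((d+1)\ell+1\big)^{\rho(K)}.$$

If $|F|<C_d(K\tau\rho(\tau))^8$, use singleton clusters. Otherwise apply Lemma 3. For each $\alpha\in H_0$ and each position $i$, form a cluster from the $i$-th nodes of the bags in $\varphi^{-1}(\alpha)$. These clusters contain at least $|F|/2$ nodes in total, and at most $2b|F|/K$ nodes are left over. Distribute the latter so that a cluster of initial size $j\ge K$ receives at most $\lceil4bj/K\rceil\le5bj/K$ of them.

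Let $\mathcal B$ consist of the leftover nodes and the nodes of bags at which $\varphi$ is not regular. Suppose $\varphi$ is regular at a bag with image $\alpha\in H_0$. Then the neighboring bags are also mapped into $H_0$, and $\alpha$ determines their images and labels. This gives condition (a) of Lemma 2. It also shows that every node of $\mathcal B^+$ is a leftover node or lies in a bag excepted in Lemma 3(b). Condition (b) therefore holds, and $\Gamma(0,Q)\le\gamma$.

In both alternatives,

$$k\le O\big((K\tau\rho(\tau))^8\big),\qquad \ln\tau=O\big(\rho(K)\ln(1/\gamma)\big). \tag{3}$$

In case (i), take $\rho(h)=2h+1$. In case (iii), take $\rho(h)=(d+1)^h$.

In case (ii), every minor of $F$ has pathwidth at most $2p+1$. In a path-decomposition of a tree, a path from the first bag to the last meets every bag, so deleting it lowers the width. Hence the largest size $s_q$ of a tree with pathwidth at most $q$, diameter at most $2h$ and degree at most $d$ satisfies $s_0=1$ and $s_q\le(2h+1)(1+ds_{q-1})$. We may thus take $\rho(h)=((2h+1)(d+1))^{2p+1}$.

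Substituting these three functions in (3) proves the theorem. ∎

## 5 Lower Bounds on the Number of Clusters

### 5.1 Structure forced by a small gain

A *test network* is a graph with a proper edge coloring by the colors $1,2,4,8$ and with node labels $\lambda(v)\in\{0,\dots,\ell-1\}$. Its state matrix is given by

$$a_{uv}=a_{vu}=\text{the color of }uv,\qquad a_{vv}=-16-\frac{\lambda(v)}{4\ell}.$$

By Gershgorin's theorem, $-32I\preceq A\preceq-I$, so Assumption 1 holds. Write $vc$ for the neighbor of $v$ along color $c$, if it exists, and extend this notation to words of colors. Each partial map $v\mapsto vw$ is injective.

Put $\varepsilon=(64\gamma)^2$. Small clusters may be estimated directly from nearby sensors, so we set them aside. Fix a node set $J_0\supseteq\mathcal V_1$. Given a nonempty family $\mathcal L$ of clusters, let $J$ be the union of $J_0$ and all clusters outside $\mathcal L$. Call $\mathcal L$ *dominant* if $n_\alpha\ge5|J|/\varepsilon$ for all $\alpha\in\mathcal L$. A dominant family exists whenever

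$$|J_0|(1+5/\varepsilon)^k<N. \tag{4}$$

To see this, start with all clusters and repeatedly remove one that violates the inequality. Each removal multiplies $|J|$ by at most $1+5/\varepsilon$, so (4) prevents all clusters from being removed.

**Lemma 5.** *Consider a test network with $\Gamma(L,Q)\le\gamma$ and $\varepsilon\le10^{-3}$, and let $\mathcal L$ be dominant. There are labels $\lambda(\alpha)$ and partial maps $\alpha\mapsto\alpha c$ from $\mathcal L$ to itself such that, for all $\alpha\in\mathcal L$ and all colors $c$:*

*(a) all but $34\varepsilon n_\alpha$ nodes $v\in\mathcal C_\alpha$ satisfy $vc\in\mathcal C_{\alpha c}$ if $\alpha c$ is defined, and have $vc$ undefined otherwise;*

*(b) if $\alpha c$ is defined, then $(\alpha c)c=\alpha$ and $n_{\alpha c}\le n_\alpha/(1-34\varepsilon)$;*

*(c) all but $65\ell^2\varepsilon n_\alpha$ nodes of $\mathcal C_\alpha$ have label $\lambda(\alpha)$.*

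The proof is in Appendix B and uses only the gain at frequency zero.

Say that $v\in\mathcal C_\alpha$ *follows* a word $w$ if, for each prefix $w'$, either $vw'\in\mathcal C_{\alpha w'}$ or both $vw'$ and $\alpha w'$ are undefined. Say that $v$ *misreads* $w$ if it follows $w$, the node $vw$ exists, and $\lambda(vw)\ne\lambda(\alpha w)$.

If $100\varepsilon|w|\le1$, then (b) gives $n_{\alpha w'}\le2n_\alpha$ for every prefix for which $\alpha w'$ is defined. By injectivity, a uniformly random $v\in\mathcal C_\alpha$ therefore satisfies

$$\Pr[v\text{ does not follow }w]\le68\varepsilon|w|,\qquad \Pr[v\text{ misreads }w]\le130\ell^2\varepsilon. \tag{5}$$

### 5.2 Paths

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for every sufficiently small $\gamma$, there are arbitrarily long test paths with the following property. For any measured set, if $\Gamma(L,Q)\le\gamma$ and (4) holds with $J_0=\mathcal V_1$, then $\ln k\ge c_0\gamma^{-2}\ln(1/\gamma)$.*

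*Proof.* Let $\ell=\lceil\gamma^{-1/2}\rceil$ and $r=\lfloor10^{-3}/\varepsilon\rfloor$, and let $N$ be a multiple of $\ell^r$. Color the edges alternately by $1$ and $2$. Label the nodes by repeating a de Bruijn cycle of order $r$. Each label sequence of length $r$ then occurs at most $N\ell^{-r}$ times in each direction.

In a dominant family, every cluster is larger than $J$, so some cluster has $n_\alpha\ge N/(k+1)$. For $0\le i<r$, let $w_i$ be the alternating word $1,2,1,\dots$ of length $i$. Let $b_i=\lambda(\alpha w_i)$, chosen arbitrarily if $\alpha w_i$ is undefined.

For small $\gamma$, (5) shows that with probability at most $1/8$ the node $vw_i$ exists and has a label other than $b_i$. By Markov's inequality, at least $3n_\alpha/4$ nodes have fewer than $r/2$ such indices $i$.

At most $2r$ nodes have some $vw_i$ undefined. At most $2^r\ell^{r/2}$ sequences agree with $(b_i)$ in at least half of the positions. Since $N\ge\ell^r$,

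$$\frac{3N}{4(k+1)}\le2r+2^{r+1}\ell^{-r/2}N\le2^{r+2}\ell^{-r/2}N .$$

Thus $k+1\ge\frac3{16}(\sqrt\ell/2)^r$, which gives the claim. ∎

### 5.3 Trees

In a binary tree, words of length $r$ reach $2^r$ nodes. These nodes can store a counter with doubly exponentially many values. We will show that each step of the counter doubles the number of clusters.

**Theorem 7.** *There is an absolute constant $c_0>0$ such that, for every sufficiently small $\gamma$, there are arbitrarily large test networks on complete binary trees with the following property. For any measured set, if $\Gamma(L,Q)\le\gamma$ and (4) holds with $J_0=\mathcal V_1$, then $k\ge\exp\exp\exp(c_0\gamma^{-2})$.*

*Proof.* Let $r=\lfloor10^{-6}/\varepsilon\rfloor$. Choose $D\ge\exp(2^r/8)$ binary codewords of length $2^r$ at pairwise Hamming distance at least $2^r/4$, indexed by $\mathbb Z_D$. The greedy Gilbert–Varshamov construction provides them: by Hoeffding's inequality, a ball of radius $2^r/4$ contains at most a fraction $\exp(-2^r/8)$ of all words.

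Take a complete binary tree of any height and color its edges properly by $1,2,4$. The label of a node has three parts, so that $\ell=12$.

- Its *parent color* is the color of the edge to its parent. At the root, it is the unused color.
- Its *mark* shows whether its height above the leaves is divisible by $r$.
- Its *data bit* is assigned as follows. For each node of height $ir$ with $i\ge1$, order its $2^r$ descendants of height $(i-1)r$ lexicographically by the color words leading to them. Write codeword $i\bmod D$ in their data bits. All other data bits are zero.

Let $\mathcal L$ be dominant. For $\alpha\in\mathcal L$, put $\pi(\alpha)=\alpha c$, where $c$ is the parent color in $\lambda(\alpha)$. This is defined. Indeed, for small $\gamma$, at least half of $\mathcal C_\alpha$ is unexceptional in Lemma 5(a) and (c), and only one node lacks a parent.

*Step 1: each $\alpha\in\mathcal L$ has a residue $h(\alpha)\in\mathbb Z_{rD}$ that is the height, modulo $rD$, of at least $9/10$ of its nodes.*

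Let $c_i$ be the parent color in $\lambda(\pi^{i-1}(\alpha))$. Let $G\subseteq\mathcal C_\alpha$ consist of the nodes that follow $c_1\cdots c_r$ and misread none of its prefixes, including the empty one. By (5),

$$\Pr[v\notin G]\le68\varepsilon r+18720(r+1)\varepsilon<1/20 .$$

For $v\in G$, induction shows that $vc_1\cdots c_i$ is the $i$-th ancestor of $v$ and has label $\lambda(\pi^i(\alpha))$. The nearest marked proper ancestor is therefore at the same distance for all $v\in G$, and it has the same parent color. Hence the $2^r$ nodes carrying its codeword are reached from $v$ by one ordered list of words, each of length at most $2r$, which does not depend on $v\in G$.

For each word in this list, $v$ fails to follow it or misreads it with probability at most $136\varepsilon r+18720\varepsilon\le1/160$. By Markov's inequality, at most $1/20$ of the nodes fail in this way on $1/8$ or more of the list.

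The other nodes of $G$ make up at least $9/10$ of $\mathcal C_\alpha$. Any two of them read codewords at distance less than $2^r/4$, and thus read the same codeword. Their marked ancestors have equal heights modulo $rD$, and so do the nodes themselves.

*Step 2: counting clusters.*

For each $\alpha\in\mathcal L$, there is a node $v\in\mathcal C_\alpha$ that follows every word $w$ of length at most one, misreads none of them, and has $vw$ at height $h(\alpha w)$ modulo $rD$ whenever $vw$ exists. Indeed, by Step 1, (5) and $n_{\alpha c}\le2n_\alpha$, a random node fails with probability at most $\frac1{10}+3\cdot\frac2{10}+O(\varepsilon)<1$.

The parent of this node shows that $h(\pi(\alpha))=h(\alpha)+1$. Every residue therefore occurs.

If $h(\alpha)\neq0$, then $v$ has two children $vc$ and $vc'$. The clusters $\alpha c$ and $\alpha c'$ both have residue $h(\alpha)-1$. They are distinct, because their labels have the parent colors $c\ne c'$. By Lemma 5(b), $\pi$ sends both to $\alpha$.

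Thus, for $1\le j<rD$, at least twice as many clusters have residue $j-1$ as have residue $j$. It follows that $k\ge2^{rD-1}$, where $D\ge\exp(2^r/8)$ and $r=\Theta(\gamma^{-2})$. ∎

### 5.4 Square grids

A *tile set* $\mathcal T$ is a finite catalogue of unit squares with marked sides. In a valid tiling, adjacent sides carry equal marks. A tiling of the plane is *periodic* if it is invariant under both a horizontal and a vertical translation. We use two classical facts.

- Some tile sets tile the plane but have no periodic tiling [18].
- It is undecidable whether a given tile set has a periodic tiling [19].

A *$\mathcal T$-network* is a test network on a $\sqrt N\times\sqrt N$ grid, obtained from a valid tiling of a square. The edge from $(x,y)$ to $(x+1,y)$ has color $1$ or $2$ according to the parity of $x$. The edge from $(x,y)$ to $(x,y+1)$ has color $4$ or $8$ according to the parity of $y$. The label of $(x,y)$ consists of its tile and both parities, so $\ell=4|\mathcal T|$. Put $\gamma_{\mathcal T}=10^{-5}/|\mathcal T|$.

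**Theorem 8.** *Let $\mathcal T$ have no periodic tiling, and put $\varepsilon=(64\gamma_{\mathcal T})^2$. If a $\mathcal T$-network with any $m$ measured nodes satisfies $\Gamma(L,Q)\le\gamma_{\mathcal T}$, then*

$$k\ge\frac{\ln\big(N/(m+4\sqrt N)\big)}{\ln(1+5/\varepsilon)}\qquad\text{and}\qquad\min_\alpha n_\alpha<\frac{5(m+4\sqrt N)}{\varepsilon}.$$

*Proof.* Let $J_0$ consist of the measured nodes and the boundary of the grid. If either inequality fails, there is a dominant family $\mathcal L$: by (4) for the first, and by taking all clusters for the second.

For each $\alpha\in\mathcal L$, choose $v\in\mathcal C_\alpha$ off the boundary that follows all $21$ words of length at most two and misreads none. By (5), a random node fails with probability at most $\varepsilon+21(136+130\ell^2)\varepsilon<1$, so $v$ exists.

The parities in $\lambda(\alpha)$ specify an east color and a north color. Let $\mathsf E\alpha$ and $\mathsf N\alpha$ be the images of $\alpha$ under these colors. They are defined, because the east and north neighbors of $v$ exist. These neighbors have labels $\lambda(\mathsf E\alpha)$ and $\lambda(\mathsf N\alpha)$, so the tiles in those labels fit to the east and north of the tile of $\alpha$. The north-east neighbor of $v$ lies in both $\mathcal C_{\mathsf{NE}\alpha}$ and $\mathcal C_{\mathsf{EN}\alpha}$.

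Thus $\mathsf E$ and $\mathsf N$ are commuting maps of $\mathcal L$ to itself. Placing the tile of $\mathsf E^i\mathsf N^j\alpha$ at $(i,j)$ gives a valid tiling of a quadrant. For $q=k!$, we have $\mathsf E^{2q}=\mathsf E^q$ and $\mathsf N^{2q}=\mathsf N^q$. The part $i,j\ge q$ is therefore $q$-periodic in both directions and extends to a periodic tiling of the plane, a contradiction. ∎

The first classical fact supplies $\mathcal T$-networks of every size to which Theorem 8 applies. This proves Theorem 1(iii). The second fact has the following consequence.

**Corollary 8.1.** *No algorithm decides, given $\mathcal T$, whether there is a $k$ such that arbitrarily large $\mathcal T$-networks exist which, with one corner measured, satisfy $\kappa(A,\mathcal V_1,\gamma_{\mathcal T})\le k$.*

*Proof.* If $\mathcal T$ has no periodic tiling, the answer is negative by Theorem 8. Otherwise, take a tiling with an even period $q$ in both directions, and cluster the unmeasured nodes by their coordinates modulo $q$. Lemma 2 applies with $\hat A=A_{22}$, with $\mathcal B$ the unmeasured boundary nodes, and with $\theta\to0$ as $N\to\infty$. So $q^2$ clusters suffice for all large $N$, and the answer is positive. ∎

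## 6 Concluding Remarks

For sparse, uniformly dissipative networks in a minor-closed class containing all paths, every $\mathcal H_\infty$ level can be reached with a size-independent number of clusters exactly when the class omits a planar graph. Even then, passing from paths to trees raises the worst-case order of the observer by two exponentials. Neither the design matrix nor the placement of $o(N)$ sensors removes these obstructions.

The lower bounds use specially constructed weights and small values of $\gamma$, and the constants have not been optimized. They rule out uniform guarantees but do not predict the performance on a particular network. The exponent in Theorem 1(i) for general classes and the exact growth of $k$ with $N$ on grids remain open. So does the case of conservative flow networks, which do not satisfy Assumption 1.

## Appendix A. Proof of Lemma 3

Write $S=\rho(\tau)$ and $k_0=4\tau^2S^2$. The *census* of a parent system is the vector that counts its nodes of each type.

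*Step 1: small components.* Exchanging the parents of two non-root nodes of equal type gives a parent system and preserves the type of every node. Indeed, a type truncated at depth $j$ is determined by the label of the node and the types of its children truncated at depth $j-1$, so the claim follows by induction on $j\le K$.

Suppose a tree component has height at least $\tau$. Choose a node whose subtree has height exactly $\tau$. A descending path of $\tau+1$ nodes in this subtree contains two nodes of equal type, say $u$ above $v$. They have the same label, so neither is a root. Exchange their parents.

The subtree of $u$, with the subtree of $v$ removed, becomes a separate cyclic component with at most $S$ nodes. The remaining tree is still a minor of $F$ with degree at most $d$. Repeating this operation gives a parent system with the census of $F$ in which every component has at most $S$ nodes.

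*Step 2: few components.* By Step 1, the census of $F$ can be written as $\sum_{i=1}^q\mu_i\mathbf p_i$, where the $\mu_i$ are positive integers and each $\mathbf p_i$ is the census of a nonempty parent system $H^{(i)}$ with at most $S$ nodes. Choose such a representation with $q$ minimal.

The subset sums of the $\mathbf p_i$ are distinct. Otherwise two disjoint nonempty index sets $I,I'$ have equal sums. Subtracting $\min_{i\in I}\mu_i$ from the coefficients in $I$ and adding it to those in $I'$ would then reduce $q$.

Hence $2^q\le(qS+1)^\tau$. Since $\log_2(1+x)\le2\sqrt x$, we obtain $q\le4\tau^2S$.

Let $H$ be the disjoint union of the $H^{(i)}$, so that $|H|\le k_0$. Put $\mu_\alpha=\mu_i$ for $\alpha\in H^{(i)}$. Let $F'$ consist of $\mu_i$ copies of each $H^{(i)}$. Then $F'$ and $F$ have the same census.

*Step 3: one map for each phase.* Fix $t\in\mathbb Z_K$. In both $F$ and $F'$, delete the parent links of all nodes of phase $t$. The resulting pieces are rooted trees of height less than $K$. The type of a node determines whether it is the top of a piece. Since siblings have distinct labels, it also determines that piece up to isomorphism.

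Equality of the censuses thus gives a label-preserving bijection $F\to F'$ that maps pieces isomorphically to pieces. Compose it with the projection $F'\to H$ to obtain $\varphi_t$. Then $|\varphi_t^{-1}(\alpha)|=\mu_\alpha$, and $\varphi_t$ is regular at every node whose phase is neither $t-1$ nor $t$.

*Step 4: mixing the phases.* Write $f=|F|$. Repeatedly detach a minimal rooted subtree with at least $\sqrt f$ nodes. This removes at most $\sqrt f$ edges and divides $F$ into blocks of at most $2d\sqrt f$ nodes.

Assign independent uniform elements of $\mathbb Z_K$ to the blocks, and let $t(v)$ be the element assigned to the block of $v$. Define

$$\varphi(v)=\varphi_{t(v)}(v),\qquad X_{\alpha t}=\big|\{v:\ t(v)=t,\ \varphi(v)=\alpha\}\big|.$$

The variable $X_{\alpha t}$ has mean $\mu_\alpha/K$ and variance at most $2d\sqrt f\,\mu_\alpha/K$. The variances sum to at most $2df^{3/2}$. Some assignment therefore satisfies

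$$|X_{\alpha t}-\mu_\alpha/K|\le\sqrt{2d}\,f^{3/4}\quad\text{for all }\alpha,t .$$

Let $W$ be the set of endpoints of removed edges, together with their neighbors. Then $|W|\le2(d+1)\sqrt f$. For $C_d$ large enough, each of the numbers $1$, $|W|$ and $\sqrt{2d}\,f^{3/4}$ is at most $f/(2K^2k_0)$.

Let $H_0=\{\alpha:\mu_\alpha\ge f/(Kk_0)\}$, which is a union of components. At most $f/K+f/(2K)$ nodes are mapped outside $H_0$. This proves (a).

For $\alpha\in H_0$, we have

$$\frac{\mu_\alpha}{2K}\le X_{\alpha t}\le\frac{3\mu_\alpha}{2K},\qquad |W|\le\frac{\mu_\alpha}{2K},\qquad|\varphi^{-1}(\alpha)|\ge\frac{\mu_\alpha}2\ge K .$$

If $v\notin W$ and $\operatorname{phase}(v)-t(v)\notin\{-2,-1,0,1\}$, then $\varphi$ is regular at $v$ and at its neighbors. All nodes of $\varphi^{-1}(\alpha)$ have the same phase, so only four values of $t(v)$ are excluded. The number of exceptions is at most $(4\cdot3+1)\mu_\alpha/(2K)\le13|\varphi^{-1}(\alpha)|/K$. This proves (b). ∎

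## Appendix B. Proof of Lemma 5

Let $Z$ consist of $J$ and its neighbors. Then $|Z|\le5|J|\le\varepsilon n_\alpha$ for all $\alpha\in\mathcal L$. Let $Y$ be the set of nodes outside $Z$, and let $\|\cdot\|_Y$ be the Euclidean norm of the restriction to $Y$. Let $\mathcal S$ be the span of the indicator vectors $\mathbf 1_\alpha$, $\alpha\in\mathcal L$. Vectors on $\mathcal V_2$ are extended by zero to $\mathcal V_1$.

*Step 1: eliminating the design matrix.* For $f\in\mathcal S$, put $x=R_L^\top M_L^{-\top}Q^\top f$. Since $R_LQ=M_L$, we have $Q^\top x=Q^\top f$, that is, $Px=f$. Evaluating (2) at $s=0$ and transposing gives

$$\|x-f\|=\|(I-P)x\|\le\gamma\|f\|.$$

Moreover,

$$x=A_{22}g-A_{12}^\top L^\top M_L^{-\top}Q^\top f,\qquad g=Q^{+\top}M_L^{-\top}Q^\top f\in\operatorname{im}Q .$$

Let $g'\in\mathcal S$ be obtained by setting $g$ to zero on the clusters outside $\mathcal L$. A node of $Y$ is neither in $J$ nor adjacent to it, so $x=Ag'$ on $Y$. Hence

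$$\|Ag'-f\|_Y\le\gamma\|f\|,\qquad 32\|g'\|\ge\|f\|_Y-\gamma\|f\|\ge(\sqrt{1-\varepsilon}-\gamma)\|f\|\ge\tfrac12\|f\|.$$

The linear map $f\mapsto g'$ on $\mathcal S$ is therefore injective, and so it is onto. Taking the preimage $f_\alpha\in\mathcal S$ of $\mathbf 1_\alpha$, we obtain

$$\|A\mathbf 1_\alpha-f_\alpha\|_Y^2\le(64\gamma)^2n_\alpha=\varepsilon n_\alpha. \tag{6}$$

*Step 2: recovering labels and colors.* The entry $(A\mathbf 1_\alpha)_j$ is the sum of the colors $c$ with $jc\in\mathcal C_\alpha$, minus $16+\lambda(j)/(4\ell)$ if $j\in\mathcal C_\alpha$.

If two nodes in one cluster have entries differing by less than $1/2$, their color sums are equal. The colors are distinct powers of two, so their color sets are equal as well. If both nodes lie in $\mathcal C_\alpha$ and the entries differ by less than $1/(4\ell)$, their labels are also equal.

By (6), at most $64\ell^2\varepsilon n_\alpha$ nodes of $Y$ have $|(A\mathbf 1_\alpha-f_\alpha)_j|\ge1/(8\ell)$. Since $f_\alpha$ is constant on $\mathcal C_\alpha$, all other nodes of $\mathcal C_\alpha\cap Y$ share one label. Adding the nodes of $Z$ to the exceptions proves (c).

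Let $Z_\alpha$ consist of $Z$ and all nodes with $|(A\mathbf 1_\alpha-f_\alpha)_j|\ge1/4$. By (6), $|Z_\alpha|\le17\varepsilon n_\alpha$. Write $\mathcal C_\alpha c=\{j:jc\in\mathcal C_\alpha\}$. For all $\alpha,\beta\in\mathcal L$ and every color $c$,

$$\mathcal C_\beta\setminus Z_\alpha\ \text{ is either contained in or disjoint from }\ \mathcal C_\alpha c. \tag{7}$$

*Step 3: defining the maps.* Fix $\alpha$ and $c$.

Suppose first that some $\beta\in\mathcal L$ has at least half of its nodes in $\mathcal C_\alpha c$. Then $n_\beta\le2n_\alpha$, and $\mathcal C_\alpha$ contains at least $n_\beta/2>|Z_\beta|$ nodes of $\mathcal C_\beta c$. Applying (7) with $\alpha$ and $\beta$ exchanged gives $\mathcal C_\alpha\setminus Z_\beta\subseteq\mathcal C_\beta c$. Since $|Z_\beta|\le34\varepsilon n_\alpha$, statement (a) holds with $\alpha c=\beta$. This $\beta$ is unique because $34\varepsilon<1/2$.

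Now more than half of $\mathcal C_\alpha$ lies in $\mathcal C_\beta c$, so the same argument gives $\beta c=\alpha$. Statement (a) for $\beta$ yields $n_\alpha\ge(1-34\varepsilon)n_\beta$. This proves (b).

Suppose next that no such $\beta$ exists, and leave $\alpha c$ undefined. For every $\beta\in\mathcal L$, (7) shows that $Z_\alpha$ contains either $\mathcal C_\beta\cap\mathcal C_\alpha c$ or the larger set $\mathcal C_\beta\setminus\mathcal C_\alpha c$. In both cases, $|\mathcal C_\beta\cap\mathcal C_\alpha c|\le|\mathcal C_\beta\cap Z_\alpha|$. All nodes outside the clusters of $\mathcal L$ lie in $Z_\alpha$. Summing gives $|\mathcal C_\alpha c|\le|Z_\alpha|\le17\varepsilon n_\alpha$, which proves (a) in this case. ∎
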